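\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\E}{\mathrm{e}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{The Error Exponent of the Least Squares Approach to Local Cluster Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Lai and Shen bound the error rate of their least squares clustering algorithm by $O(\epsilon^2)$ when each vertex sends at most a fraction $\epsilon$ of its edges out of its cluster. We show how far the exponent $2$ can be raised. For clusters with spectral gap $g\in(0,1)$, the optimal exponent $p^*(g)$ is finite and strictly larger than $2$. It equals $2+2c_*\sqrt g+2c_*^2g+O(g^{3/2})$ as $g\to0$, where $c_*=\min_{s>0}\cosh^2s/(s\sinh s)$, and $5\log_2\frac{2}{1-g}+o(1)$ as $g\to1$. Thus the quadratic rate can be improved for every fixed gap, yet no larger exponent is valid for all gaps. The lower bounds are realized on simple regular graphs by both stages of the algorithm, started from one seed.
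\end{abstract}

\section{Introduction}
In local cluster extraction, one is given a graph and a few vertices of one cluster $C_1$, and is asked for the rest of that cluster. Lai and Mckenzie \cite{LM} turned this task into a sparse recovery problem for the graph Laplacian. Lai and Shen \cite{LS} then replaced the sparse solver by one least squares solve. Their algorithm finds a superset $\Omega$ of $C_1$ by a short random walk, deletes the columns of a set $T\subset C_1$, and rounds the least squares solution. The guarantee \cite[Theorem 3.2]{LS} is an error rate of $O(\epsilon_{\max}^2)$, where $\epsilon_{\max}$ is the largest fraction of edges that a vertex sends out of its cluster. Later variants \cite{SLL,SK} come with $o(1)$ guarantees. All of these analyses use $\ell^2$ perturbation bounds. Examples showing that an analysis is tight are known for PageRank clustering \cite{ZLM}. For the least squares method, we know of neither a lower bound nor a rate better than quadratic.

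The main contribution of this paper is a pair of matching bounds for the best exponent $p^*(g)$ in an error estimate $O(\epsilon_{\max}^p)$ on clusters with spectral gap $g$. Theorem \ref{main} shows that $2<p^*(g)<\infty$ and
\[
p^*(g)=\begin{cases}2+2c_*\sqrt g+2c_*^2g+O(g^{3/2}), & g\to0,\\[2pt]
5\log_2\frac{2}{1-g}+o(1), & g\to1,\end{cases}
\]
with $c_*\approx1.731$. For intermediate gaps we determine $p^*(g)-2$ up to an absolute constant factor, but not its exact value. The lower bounds concern this algorithm and not the clustering problem itself. In fact, discarding some rows of the least squares system makes the error exponentially small (Theorem \ref{square}).

The least squares solution is a biharmonic interpolant, a type of graph spline \cite{Pes,WNW}, and the graph bi-Laplacian has no maximum principle in general \cite{GM}. Its error can therefore grow geometrically along a chain of shrinking sets. Such growth is familiar for cubic splines vanishing at all knots \cite{dB}, and it is related to the stability of $L^2$ projections on graded meshes \cite{CT,BY,DST}. Our examples borrow this mechanism. In the other direction, a gain of integrability beyond $p=2$ is in the spirit of Meyers \cite{Mey}, and some gain follows abstractly from the theorem of Shneiberg \cite{Shn}. What is new here is the sharp size of the gain in terms of the spectral gap. To obtain it we use an extremal norm in the sense of Rota and Strang \cite{RS} for large gaps, and a special function argument in the style of Burkholder \cite{Bur} for small gaps.

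Section \ref{prelim} recalls the algorithm and fixes the model. Section \ref{results} proves the upper bounds, constructs the examples, and combines the two. Section \ref{values} evaluates the bounds at some specific gaps.

\section{Preliminaries and Models}\label{prelim}
\subsection{Notations and Definitions}
Let $G=(V,E)$ be an undirected graph with non-negative adjacency matrix $A$ and degree matrix $D$. Put $P=D^{-1}A$ and $L=I-P$. The vertex set is partitioned into clusters $C_1,\dots,C_k$ of sizes $n_1\le\dots\le n_k$. We write $d_i=d_i^{in}+d_i^{out}$ for the degree of $i$ inside and outside its cluster, and $\epsilon_{\max}=\max_i d_i^{out}/d_i$. The matrix $L_\Omega$ consists of the columns of $L$ indexed by $\Omega$. Absolute values of vectors and matrices are entrywise. Inner products and norms are normalized by the size of the target:
\[
\langle f,f'\rangle=\frac1{n_1}\sum_{i\in V}f_if_i',\qquad \|f\|_p^p=\frac1{n_1}\sum_{i\in V}|f_i|^p .
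\]
For an exponent $p>2$ we always write $\tau=1-2/p$ and $[x]=x|x|^{p-2}$. Applying Cauchy--Schwarz to $\int_{x'}^x|\xi|^{p/2-1}d\xi$ gives the Stroock--Varopoulos inequality
\begin{equation}\label{SV}
(x-x')([x]-[x'])\ge(1-\tau^2)\big(|x|^{p/2}-|x'|^{p/2}\big)^2\qquad(x,x'\in\mathbb R).
\end{equation}

Fix rational numbers $\delta\in(0,1)$ and $\gamma\in(0,\frac1{1+\delta})$, a number $R\in(0,1)$, and an integer $t\ge3$. This covers the choice $\delta=0.6$, $\gamma=0.2$, $t=3$ in the experiments of \cite{LS}, as well as the set sizes in its theorems. As in those theorems, we consider one pass with an exact solver.

\begin{algorithm}[Least Squares Clustering \cite{LS}]\label{alg}
The input is $A$, the size $n_1$, and seeds $\Gamma\subset C_1$.
\begin{enumerate}
\item Form $\Omega$ from $\Gamma$ and the positions of the $(1+\delta)n_1$ largest entries of $(AD^{-1})^tD\one_\Gamma$.
\item Put $y=L\one_\Omega$. Form $T$ from the positions of the $\gamma|\Omega|$ smallest entries of $|L_\Omega^\top|\,|y|$, and put $U=\Omega\setminus T$.
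\item Find the minimizer $x^\#$ of $\|L_Ux-y\|_2$.
\item Return $C_1^\#=\Omega\setminus\{i\in U:x_i^\#>R\}$.
\end{enumerate}
\end{algorithm}

The letters $K$ and $c$ denote positive constants which may change from line to line. They may depend on the fixed parameters, the gap and the exponent, but not on the graph or on $\epsilon$.

\subsection{Graph Model Assumptions}
\begin{assumption}\label{model}
Let $g\in(0,1)$ and $\epsilon\in(0,\frac12)$.
\begin{itemize}
\item[(I)] All vertices have the same degree $d$, and $\epsilon_{\max}\le\epsilon$.
\item[(II)] For each cluster, the random walk Laplacian of the induced subgraph has second smallest eigenvalue at least $g$.
\item[(III)] $T\subset C_1\subset\Omega$, with $|\Omega|=(1+\delta)n_1$ and $|T|=\gamma|\Omega|$.
\end{itemize}
\end{assumption}

The inclusions in (III) are also assumed in \cite[Theorem 3.2]{LS}, and Remark \ref{irregular} relaxes (I) to nearly equal degrees. No spectral assumption is listed in \cite{LS}, where the conditioning of $L_U$ is derived by treating the edges inside a cluster as random. A deterministic statement needs a condition like (II). Indeed, if $\Omega$ is connected and the weights leaving it tend to zero, then $x^\#\to0$ and the output is all of $\Omega$.

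\begin{definition}
Let $\Err(g,\epsilon)$ be the supremum of $|C_1^\#\triangle C_1|/n_1$ over all graphs and sets $\Omega,T$ satisfying Assumption \ref{model}, where $C_1^\#$ is given by Steps 3 and 4. The \emph{error exponent} is
\[
p^*(g)=\sup\{p:\Err(g,\epsilon)=O(\epsilon^p)\text{ as }\epsilon\to0\}.
\]
\end{definition}
The function $p^*$ is nondecreasing. None of our bounds for it depends on $\delta$, $\gamma$ or $R$.

\begin{lemma}\label{poincare}
Let $g'=(1-\epsilon)g$ and $\eta=\min\{\gamma,1-\delta\}$. Under Assumption \ref{model},
\begin{align}
\langle Lw,w\rangle&\ge g'\big(\|w\|_2^2-\|w\|_1^2\big)&&\text{for all }w,\label{P}\\
\langle Lw,w\rangle&\ge \eta g'\|w\|_2^2&&\text{for all $w$ supported on $U$.}\label{D}
\end{align}
\end{lemma}
\begin{proof}
Drop the edges between clusters, and use (II) together with $d_i^{in}\ge(1-\epsilon)d$. This gives
\[
\langle Lw,w\rangle\ge\frac{g'}{n_1}\sum_{l=1}^k\Big(\sum_{i\in C_l}w_i^2-\frac1{n_l}\Big(\sum_{i\in C_l}w_i\Big)^2\Big).
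\]
Then (\ref{P}) follows from $n_l\ge n_1$, and (\ref{D}) follows from Cauchy--Schwarz and $|U\cap C_l|\le(1-\eta)n_l$.
\end{proof}

\section{Main Results}\label{results}
We begin with the equation satisfied by the error. By (\ref{D}), the minimizer $x^\#$ is unique. Extend it by zero and set
\[
u=\one_\Omega-x^\#,\qquad e=u-\one_{C_1},\qquad r=L\one_{C_1}.
\]
Then $e$ is supported on $U$. Since $L$ is symmetric, the normal equations say that
\begin{equation}\label{normal}
L^2u=0\quad\text{on }U,\qquad\text{that is,}\qquad L^2e=-Lr\quad\text{on }U.
\end{equation}
We have $\|r\|_\infty\le\epsilon$ and $\|r\|_1\le2\epsilon$. Also, every misclassified vertex has $|e_i|\ge R_0:=\min\{R,1-R\}$. Hence
\begin{equation}\label{markov}
\|r\|_p\le2^{1/p}\epsilon,\qquad \frac{|C_1^\#\triangle C_1|}{n_1}\le\Big(\frac{\|e\|_p}{R_0}\Big)^p .
\end{equation}
Pairing (\ref{normal}) with $e$ gives $\|Le\|_2\le\|r\|_2$, so (\ref{D}) yields
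\begin{equation}\label{l2}
\|e\|_2\le K\epsilon .
\end{equation}
This recovers the quadratic rate of \cite{LS}. The question is for which $p$ the same estimate holds in $\ell^p$.

\subsection{Least Squares Cluster Pursuit}
\begin{definition}
A pair $(p,g)$ with $p>2$ is \emph{stable} if there is a constant $K$ with the following property. Let $P$ be any symmetric stochastic matrix such that $L=I-P$ satisfies (\ref{P}) with $g$ in place of $g'$. Then for every set $U$ and every $e$ supported on $U$,
\begin{equation}\label{stable}
\|e\|_p\le K\big(\|e\|_{p/2}+\|f\|_p\big),\qquad\text{where } f=\one_U\cdot L^2e .
\end{equation}
\end{definition}
The matrix $L$ has norm at most $2$ on $\ell^{p/2}$. So to prove (\ref{stable}), it suffices to find $F$ with
\begin{equation}\label{suff}
|e|\le F\le K(|e|+|Le|),\qquad \|F\|_p^p\le K\big(\|F\|_{p/2}^p+\|F\|_p^{p-1}\|f\|_p\big).
\end{equation}

\begin{lemma}\label{reduce}
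If $(p,g_1)$ is stable and $g>g_1$, then $\Err(g,\epsilon)=O(\epsilon^p)$.
\end{lemma}
\begin{proof}
For small $\epsilon$ we have $g'\ge g_1$. As $L$ is positive semidefinite, (\ref{P}) then holds with $g_1$, so (\ref{stable}) applies. H\"older's inequality gives $\|e\|_{p/2}\le\|e\|_1^{1/(p-1)}\|e\|_p^{(p-2)/(p-1)}$. By Young's inequality, $\|e\|_p\le K(\|e\|_1+\|f\|_p)$.

By (\ref{D}), $(\eta g')^2\|e\|_2^2\le\|Le\|_2^2=\langle f,e\rangle$. Both $e$ and $f$ are supported on at most $2n_1$ vertices, so $\|e\|_1\le K\|f\|_p$. Therefore
\begin{equation}\label{inverse}
\|e\|_p\le K\|f\|_p
\end{equation}
for every $e$ supported on $U$. Now use (\ref{normal}) and (\ref{markov}).
\end{proof}

We first treat large gaps. The use of concavity in the next proof is similar to the entropy estimates of \cite{GMM}, where regular trees are also extremal.

\begin{theorem}\label{large}
Let $\cosh\theta=1/(1-g)$ with $\theta>0$, and let $\beta=4^{1/5}$. If $\beta\cosh(\tau\theta)<\cosh\theta$, then $(p,g)$ is stable.
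\end{theorem}
\begin{proof}
Every integer $j\ge0$ satisfies $j\le\beta^{j+1}$. For $j\le4$ this is the inequality $j^5\le4^{j+1}$, and for larger $j$ it follows from $5/4<\beta$. Consequently the norm
\[
\|(x,y)\|_*=\max_{j=0,1,2,\dots}\beta^{-j}|x+jy|
\]
on $\mathbb R^2$ satisfies
\[
\|(x+y,y)\|_*\le\beta\|(x,y)\|_*,\qquad \|(0,-x)\|_*\le\beta|x|\le\beta\|(x,y)\|_* .
\]
Let $h=Le$ and $F_i=\|(e_i,h_i)\|_*$. On $U$ we have $(e,h)=(Pe+Ph,Ph)+(f,f)$. Off $U$ we have $(e,h)=(0,-Pe)$. By convexity of the norm,
\begin{equation}\label{sub}
F\le\beta PF+K|f| .
\end{equation}

The ratio $\sinh(\tau x)/\sinh x$ decreases for $x>0$, so $\cosh(\tau x)$ is a concave function of $\cosh x$. Its tangent at $x=\theta$ gives $\cosh(\tau x)\le\mu\cosh x+\mu'$, where
\[
\mu=\frac{\tau\sinh(\tau\theta)}{\sinh\theta},\qquad \mu'=\cosh(\tau\theta)-\mu\cosh\theta>0 .
\]
Put $w=F^{p/2}$. Taking $x=\log(w_i/w_j)$ and multiplying by $w_iw_j$, we get
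\[
\tfrac12\big(F_iF_j^{p-1}+F_jF_i^{p-1}\big)\le\tfrac\mu2(w_i^2+w_j^2)+\mu'w_iw_j ,
\]
which also holds if $w_iw_j=0$. By (\ref{P}), $\langle Pw,w\rangle\le\|w\|_2^2/\cosh\theta+\|w\|_1^2$. Summing with weights $P_{ij}/n_1$ therefore gives
\[
\langle PF,F^{p-1}\rangle\le\frac{\cosh(\tau\theta)}{\cosh\theta}\|F\|_p^p+\mu'\|F\|_{p/2}^p .
\]
Pair (\ref{sub}) with $F^{p-1}$. By hypothesis the multiple of $\|F\|_p^p$ on the right can be absorbed on the left, and (\ref{suff}) follows.
\end{proof}

Theorem \ref{large} says nothing when $g\le1-1/\beta$, so small gaps require a different argument. For a parameter $s>0$, define
\begin{equation}\label{params}
\begin{gathered}
\nu=\frac{\sinh(\tau s)}{\cosh s},\qquad \alpha=\tau\coth(\tau s)\coth s,\\
S=(1-\alpha)\sinh^2s,\qquad S'=1+\nu^2 .
\end{gathered}
\end{equation}
We call $(\tau,s)$ \emph{admissible} if $\tau^2(1+S)\le\alpha<1$. In this case, consider the quadratic form $\Phi(e,v,a,b,w)=ea+vb-w^2$ on $\mathbb R^5$ and the three curves
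\begin{align*}
H(x)&=\big(x,\ 0,\ (1+S)[x],\ [x]/\nu,\ \sqrt{1-\alpha}\,\cosh s\,|x|^{p/2}\big),\\
J(y)&=\big(0,\ y,\ -[y]/\nu,\ [y],\ \sqrt{1-\alpha}\,|y|^{p/2}\big),\\
J_0(y)&=\big(0,\ y,\ -[y]/\nu,\ 0,\ \sqrt{1-\alpha}\,|y|^{p/2}\big).
\end{align*}
Their last three coordinates will serve as test functions.

\begin{lemma}\label{twopoint}
Let $(\tau,s)$ be admissible.
\begin{itemize}
\item[(i)] If each of $Z,Z'$ lies on $H$ or on $J$, then $\Phi(Z-Z')\ge0$.
\item[(ii)] If $x=\sigma\E^{2\sigma s/p}y$ with $\sigma=\pm1$, then $\Phi(H(x)-J(y))=0$.
\item[(iii)] If $Z$ lies on $H$ or on $J$, then $\Phi(Z-J_0(y))+|y|^p\ge0$. Also, $\Phi(J_0(y')-J_0(y))+|y|^p+|y'|^p\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
By (\ref{SV}) and admissibility,
\begin{align*}
\Phi(H(x)-H(x'))&\ge\big(\alpha-\tau^2(1+S)\big)\big(|x|^{p/2}-|x'|^{p/2}\big)^2\ge0,\\
\Phi(J(y)-J(y'))&\ge(\alpha-\tau^2)\big(|y|^{p/2}-|y'|^{p/2}\big)^2\ge0 .
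\end{align*}
For a mixed pair, expansion gives
\[
\Phi(H(x)-J(y))=\alpha(|x|^p+|y|^p)+2(1-\alpha)\cosh s\,|xy|^{p/2}-\frac{y[x]-x[y]}{\nu}.
\]
This is non-negative if $xy=0$. Otherwise it equals $2|xy|^{p/2}\psi(\frac{\sigma p}2\log|x/y|)$, where $\sigma$ is the sign of $xy$ and
\[
\psi(\xi)=\alpha\cosh\xi+(1-\alpha)\cosh s-\sinh(\tau\xi)/\nu .
\]
Clearly $\psi>0$ on $(-\infty,0]$, and (\ref{params}) gives $\psi(s)=\psi'(s)=0$. On $(0,\infty)$ the function $\psi'(\xi)/\cosh(\tau\xi)=\alpha\sinh\xi/\cosh(\tau\xi)-\tau/\nu$ is increasing, so $\psi$ has its minimum at $s$. This proves (i) and (ii).

For (iii), first note that $\Phi(H(x)-J_0(y))+|y|^p=\Phi(H(x)-J(y))\ge0$. Next,
\[
\Phi(J(y')-J_0(y))+|y|^p=|y|^p+|y'|^p-y[y']-(1-\alpha)\big(|y|^{p/2}-|y'|^{p/2}\big)^2 .
\]
If $yy'\le0$, the right side is visibly non-negative. If $yy'>0$, we rewrite it as $\Phi(J(y')-J(y))+y'[y]$ and use (i). The last expression in (iii) is the same right side without the term $-y[y']$, so it is non-negative too.
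\end{proof}

\begin{theorem}\label{small}
Let $(\tau,s)$ be admissible, and put
\[
B=|S-S'|\cosh(\tau s)+(S+S')\sinh(\tau s),\qquad
g_+=\nu^2\tanh^2s\,\Big(1+\frac{B^2}{4SS'}\Big).
\]
Then $(p,g)$ is stable for every $g>g_+$.
\end{theorem}
\begin{proof}
Let $h=Le$ and $v=h/\nu-\nu e$. Then $Lv=f/\nu-\nu h$ on $U$. We attach to each vertex a point $\Psi_i=(e_i,v_i,a_i,b_i,w_i)$ and a number $k_i\ge0$.

If $i\notin U$, then $e_i=0$, and we take $\Psi_i=J_0(v_i)$ and $k_i=|v_i|^p$. In particular, $b$ is supported on $U$.

If $i\in U$, let $\sigma=1$ when $e_iv_i\ge0$ and $\sigma=-1$ otherwise. Put $x=e_i+\sigma\E^{2\sigma s/p}v_i$ and $y=\sigma\E^{-2\sigma s/p}x$. The two summands of $x$ have the same sign, so $(e_i,v_i)=((1-\xi)x,\xi y)$ for some $\xi\in[0,1]$. We take
\[
\Psi_i=(1-\xi)H(x)+\xi J(y),\qquad k_i=0 .
\]
With $F=|e|+|v|$, these definitions give $cF^{p/2}\le w\le KF^{p/2}$ and $|b|\le KF^{p-1}$.

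\emph{An inequality on edges.} For $i\in U$ and any $Z\in\mathbb R^5$, the quadratic form satisfies
\[
\Phi(Z-\Psi_i)=(1-\xi)\Phi(Z-H(x))+\xi\Phi(Z-J(y))-\xi(1-\xi)\Phi(H(x)-J(y)).
\]
The last term vanishes by Lemma \ref{twopoint}(ii). Given two vertices $i,j$, apply this identity to each of them that lies in $U$. Parts (i) and (iii) of the lemma then give $\Phi(\Psi_i-\Psi_j)+k_i+k_j\ge0$. Summing with weights $P_{ij}/(2n_1)$, we obtain
\begin{equation}\label{edge}
\begin{split}
\langle Lw,w\rangle&\le\langle Le,a\rangle+\langle Lv,b\rangle+\langle k,\one\rangle\\
&=\langle h(a-\nu b)+k,\one\rangle+\langle f,b\rangle/\nu .
\end{split}
\end{equation}

\emph{An inequality at vertices.} We claim that $h(a-\nu b)+k\le g_+w^2$. Off $U$ we have $h=\nu v$, and the left side is zero. For $i\in U$,
\[
h_i=\nu^2(1-\xi)x+\nu\xi y,\qquad a_i-\nu b_i=(1-\xi)S[x]-\xi S'[y]/\nu .
\]
Put $X=(1-\xi)|x|^{p/2}$ and $Y=\xi|y|^{p/2}$. Then
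\begin{align*}
h_i(a_i-\nu b_i)&=\nu^2SX^2+\nu\sigma\big(S\E^{\sigma\tau s}-S'\E^{-\sigma\tau s}\big)XY-S'Y^2\\
&\le\nu^2SX^2+\nu BXY-S'Y^2\le\nu^2\Big(S+\frac{B^2}{4S'}\Big)X^2 .
\end{align*}
Since $w_i^2\ge(1-\alpha)\cosh^2s\,X^2=S\coth^2s\,X^2$, the claim follows.

Combining the claim with (\ref{edge}) and (\ref{P}) gives
\[
(g-g_+)\|w\|_2^2\le g\|w\|_1^2+\langle f,b\rangle/\nu .
\]
By H\"older's inequality and the bounds on $w$ and $b$, this implies (\ref{suff}).
\end{proof}

\begin{remark}\label{irregular}
The upper bounds do not need exact regularity. Suppose the degrees agree up to a factor $1+\varsigma$ within each cluster, and up to a fixed factor $\Delta$ overall. Let $\hat L$ be block diagonal, each block being the unnormalized Laplacian of a cluster divided by the largest $d_i$ in that cluster. Then $I-\hat L$ is symmetric and stochastic, and Lemma \ref{poincare} holds for $\hat L$ with $g'/(1+\varsigma)$. So (\ref{inverse}) holds for $\hat L$ when $\varsigma$ and $\epsilon$ are small. All absolute row and column sums of $L-\hat L$ are $O(\varsigma+\Delta\epsilon)$, so a Neumann series bounds $(L_U^\top L_U)^{-1}$ on $\ell^p$. Since $\|r\|_p\le(1+\Delta)\epsilon$, Lemma \ref{reduce} remains true once $\varsigma$ is below a positive constant. In particular, in the model of \cite{LM}, where $g\to1$ and the degrees are asymptotically equal, the error under (III) is $O(\epsilon_{\max}^p)$ for every fixed $p$.
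\end{remark}

\subsection{Periodic Paths}
Our examples start from weighted graphs with loops. For symmetric weights $\omega_{ij}\ge0$, call $m_i=\sum_j\omega_{ij}$ the \emph{mass} of $i$, and put $Q_{ij}=\omega_{ij}/m_i$. The operator $\mathcal L=I-Q$ is self-adjoint for the inner product $(f,f')=\sum_im_if(i)f'(i)$.

A \emph{periodic path} has vertex set $\mathbb Z$, positive weights $\omega_{i,i+1}$, possibly loops, and no other edges. We require that a shift by some $q\in\{2,3,4,5\}$ multiplies all weights by a number $\rho\in(0,1)$. The multiples of $q$ are called \emph{knots}. They will be the vertices left out of $\Omega$. Let $\phi_j$ be the function which is $1$ at $jq$, is $0$ at the other knots, and satisfies $\mathcal L\phi_j=0$ off the knots. Set
\[
\Pi(X)=(\phi_0,\phi_{-1})+(\phi_0,\phi_0)X+(\phi_0,\phi_1)X^2 .
\]

\begin{definition}
A periodic path has \emph{gap} $g_0$ and \emph{exponent} $p$ if $(\mathcal Lf,f)\ge g_0(f,f)$ for all $f\in\ell^2(m)$, and $\Pi$ has roots $-z,-z'$ with $1<z<z'$ and $\rho=z^{-p}$.
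\end{definition}

\begin{lemma}\label{paths}
\begin{itemize}
\item[(i)] Let $p>2$ and $s>0$, and let $\nu$ be as in (\ref{params}). There is a path of period $2$ with exponent $p$ and gap
\[
g_-=\nu^2\Big(1-\frac1{(1-\nu^2)\cosh^2s}\Big).
\]
\item[(ii)] For large $\theta$, there is a path of period $5$ with gap $1-1/\cosh\theta$ and exponent $10\theta/\log z$, where $z=4+O(\E^{-2\theta})$.
\end{itemize}
\end{lemma}
\begin{proof}
To verify a gap $g_0$, it suffices to find $w>0$ with $\mathcal Lw\ge g_0w$. This is the Schur test, which follows from $2|f(i)f(j)|\le f(i)^2w_j/w_i+f(j)^2w_i/w_j$.

(i) Take $\omega_{i,i+1}=\E^{-s(2i+1)}/(2\cosh s)$, so that $\omega_{i-1,i}+\omega_{i,i+1}=\E^{-2si}$. As $\nu<1$, we can add loops at the odd sites to make their masses $\nu^{-2}\E^{-2si}$. Then $\rho=\E^{-4s}$ and $\phi_0(\pm1)=\E^{\pm s}/(2\cosh s)$. Hence
\[
(\phi_0,\phi_0)=1+\frac1{2\sinh^2(\tau s)},\qquad(\phi_0,\phi_{\pm1})=\frac{\E^{\mp2s}}{4\sinh^2(\tau s)} .
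\]
So $\Pi$ is a multiple of $\E^{2s}+2\cosh(2\tau s)X+\E^{-2s}X^2$, with roots $-\E^{2s(1\pm\tau)}$. Thus $z=\E^{4s/p}$, as required.

Let $w_i=\E^{si}$ for odd $i$, and $w_i=\E^{si}/((1-\nu^2)\cosh s)$ for even $i$. Then $\mathcal Lw/w$ equals $g_-$ at the odd sites and $\nu^2>g_-$ at the even sites.

(ii) Use the same edge weights with $s=\theta$ and no loops. With $\varrho=\E^{-2\theta}$ we have $m_i=\varrho^i$ and $\rho=\varrho^5$. The function $w_i=\E^{\theta i}$ satisfies $Qw=w/\cosh\theta$, which gives the gap. The harmonic functions are spanned by $1$ and $\varrho^{-i}$, so for $0\le i\le5$,
\[
\phi_0(i)=\frac{1-\varrho^{5-i}}{1-\varrho^5},\qquad \phi_0(-i)=1-\phi_{-1}(-i)=\frac{\varrho^i-\varrho^5}{1-\varrho^5}.
\]
Each of the sites $-1,\dots,-4$ contributes $1+O(\varrho)$ to $(\phi_0,\phi_{-1})$. Moreover, $(\phi_0,\phi_0)=1+O(\varrho)$ and $(\phi_0,\phi_1)=\varrho^5(\phi_0,\phi_{-1})$. Therefore $z=4+O(\varrho)$ and $z'\sim\varrho^{-5}/4$.
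\end{proof}

\begin{remark}
This explains the number $5$. When the gap is near $1$, a run of $j$ sites between two knots multiplies the error by about $-j$ and uses $j+1$ sites. The rate $j^{1/(j+1)}$ is largest at $j=4$, where it equals the constant $\beta$ of Theorem \ref{large}.
\end{remark}

To pass from weighted graphs to simple regular ones, we use random Cayley graphs as in \cite{AR}.

\begin{lemma}\label{lift}
Consider a finite weighted graph with rational weights and positive masses, and let $\zeta>0$. There is a simple regular graph, of some degree $d$, whose vertices are split into classes $V_i$ of sizes proportional to $m_i$, such that
\begin{itemize}
\item[(a)] each vertex of $V_i$ has exactly $dQ_{ij}$ neighbors in $V_j$;
\item[(b)] $\|Pf\|_2\le\zeta\|f\|_2$ whenever $f$ has mean zero on every class;
\item[(c)] for $x\in V_i$ and $y\in V_j$, we have $(P^t)_{xy}>0$ if and only if $(Q^t)_{ij}>0$.
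\end{itemize}
\end{lemma}
\begin{proof}
Scale the weights to be integers, and take disjoint sets $X_i$ with $|X_i|=m_i$. For $x\in X_i$ and $y\in X_j$, let $\tilde Q_{xy}=\omega_{ij}/(m_im_j)$. This matrix is symmetric and stochastic, and it annihilates the functions with mean zero on every $X_i$.

For large $\ell$, choose $d\in[2^{\ell-1},2^\ell)$ such that all $d\tilde Q_{xy}$ are integers. Choose uniformly random sets $S_{xy}=S_{yx}\subset\mathbb F_2^\ell\setminus\{0\}$ of these sizes. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, a sum of at most $d$ sampled signs deviates from its mean by $\xi$ or more with probability at most $2\E^{-\xi^2/(2d)}$. By a union bound, we may assume that $|\sum_{a\in S_{xy}}\chi(a)|\le3\sqrt{\ell d}$ for all $x,y$ and all nontrivial characters $\chi$.

Put $V_i=X_i\times\mathbb F_2^\ell$, and join $(x,a)$ to $(y,b)$ when $a+b\in S_{xy}$. This graph is simple and satisfies (a). The characters split $P$ into blocks $P_\chi$. The trivial block is $\tilde Q$ and the others have norm $O(\sqrt{\ell/d})$, which gives (b). Since $t\ge3$, the entry of $P^t$ at $((x,a),(y,b))$ equals
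\[
2^{-\ell}\Big((Q^t)_{ij}/m_j+O\big(2^\ell(\ell/d)^{3/2}\big)\Big),
\]
and the error term tends to zero with growing $\ell$. This gives one implication in (c), and the other follows from (a).
\end{proof}

\subsection{Local Cluster Extraction}
We now attach a target cluster to a periodic path, so that Algorithm \ref{alg} itself selects the unfavorable set $\Omega$.

\begin{theorem}\label{lower}
Suppose a periodic path has gap $g_0\in(0,1)$ and exponent $p$, and let $0<g<g_0$. For every sufficiently small $\epsilon$, there is a simple regular graph with two clusters and one seed such that the sets $\Omega,T$ chosen by Algorithm \ref{alg} satisfy Assumption \ref{model}, and
\[
|C_1^\#\triangle C_1|\ge c\,\epsilon^p\,n_1 .
\]
\end{theorem}
\begin{proof}
We use a rational $\kappa\in[c_0\epsilon,2c_0\epsilon]$, where $c_0$ is a small constant, and an integer $N=N(\epsilon)$ chosen at the end. With these fixed, we let a rational $\zeta$ tend to zero. The constants $c,K$ may depend on the path, but not on $\epsilon$, $N$ or $\zeta$.

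\emph{Step 1: the graph.} The second cluster is the part of the path on $[-Mq,Nq]$, with its nonzero weights replaced by positive rationals within $\zeta$ of them. Let $W$ be the set of sites in $(0,Nq)$ which are not knots. The first cluster has vertices $Z_0,\dots,Z_t,Y$. Add
\begin{itemize}
\item a loop of weight $\zeta^{t+1}$ at $Z_0$, and edges $Z_lZ_{l+1}$ of weight $\zeta^{t-l}$ for $0\le l<t$;
\item edges of weight $\zeta^2$ from $Z_{t-1}$ to $Y$ and to every site of $W$;
\item an edge of weight $\kappa$ from $Y$ to the knot $0$.
\end{itemize}
Put $\mu=m(W)/\delta$ and $\pi=\gamma(1+\delta)\in(0,1)$. For small $\zeta$ we have $c\le\mu\le K$. Join $Z_t$ to $Y$ with weight $\pi(1-\pi)\mu$, and add loops at these two vertices so that
\[
m(\{Z_0,\dots,Z_t\})=\pi\mu,\qquad m(Y)=(1-\pi)\mu .
\]
As $\zeta\to0$ the two loops have weights $\pi^2\mu+o(1)$ and $(1-\pi)^2\mu-\kappa+o(1)$, which are positive. Fix the constant $M\ge1$ so that the second cluster has mass greater than $\mu$. Now apply Lemma \ref{lift}, and identify each vertex of the weighted graph with its class. The seed is any vertex of $Z_0$.

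\emph{Step 2: conditions (I) and (II).} The fraction of edges leaving the cluster is at most $K\kappa$ at $Y$ and at $0$, and is $o(1)$ elsewhere. So (I) holds if $c_0$ is small.

By (a), the random walk on either induced cluster preserves the functions which are constant on classes, and also those with mean zero on every class. By (b), its eigenvalues on the latter space have modulus at most $2\zeta$. It therefore suffices to check (II) in the weighted graph.

In the first cluster, the entries of the symmetrically normalized adjacency matrix which involve $Z_0,\dots,Z_{t-1}$ tend to zero with $\zeta$. The remaining $2\times2$ block is within $O(\kappa)+o(1)$ of a matrix of rank one. So the gap exceeds $g$ for small $\epsilon$.

For the second cluster, take a function on $[-Mq,Nq]$ and subtract a constant so that it vanishes at the left end. Extend it to $\mathbb Z$ by constants on both sides. The extension lies in $\ell^2(m)$ and has the same Dirichlet energy. Since truncation only decreases masses, the truncated path has gap at least $g_0$. Its rational approximation has gap greater than $g$ for small $\zeta$.

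\emph{Step 3: the sets $\Omega$ and $T$.} Because of the loop at $Z_0$ and property (c), the walk of length $t$ reaches exactly the classes within distance $t$ of $Z_0$. These form $C_1\cup W$, which has size $(1+\delta)n_1$. Hence $\Omega=C_1\cup W$.

The scores which determine $T$ are the entries of $|y|+P|y|$. The vector $y=L\one_\Omega$ vanishes on $Z_0,\dots,Z_t$ and equals $y_Y=\kappa/m(Y)$ on $Y$. So the scores are $o(1)$ on $Z_0,\dots,Z_{t-1}$, are $(1-\pi)y_Y+o(1)$ on $Z_t$, and are at least $y_Y$ on $Y$. At a site of $W$ next to a knot we have $y\ge c$. Since $q\le5$, every site of $W$ is such a site or is adjacent to one, so its score is at least $c$.

For small $\epsilon$ and then small $\zeta$, all scores on $Z_0\cup\dots\cup Z_t$ are thus below all other scores. This set has size $\gamma|\Omega|$, so it equals $T$. This proves (III), with $U=Y\cup W$.

\emph{Step 4: a recurrence.} The invertible matrix $L_U^\top L_U$ preserves the vectors which are constant on classes. So $u$ and $h:=Lu$ are constant on classes. By (\ref{l2}), we have $u(Y)\ge\frac12$ for small $\epsilon$, and $u$ stays bounded as $\zeta\to0$. Pass to a convergent subsequence, and denote the limits again by $u$ and $h$. In terms of the original path, (\ref{normal}) gives
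\[
u=0\text{ at the knots},\qquad \mathcal Lu=h\text{ on }(0,Nq),\qquad \mathcal Lh=0\text{ on }W,
\]
and at the knot $0$ we have
\begin{equation}\label{source}
(m_0+\kappa)h(0)=-\omega_{01}u(1)-\kappa u(Y).
\end{equation}
Write $h_j=h(jq)$, so that $h=\sum_jh_j\phi_j$ on $[0,Nq]$. For $0<j<N$ we have $(h,\phi_j)=(u,\mathcal L\phi_j)=0$, because $\mathcal L\phi_j$ is supported on the knots. By periodicity this reads
\begin{equation}\label{rec}
h_{j+1}+(z+z')h_j+zz'h_{j-1}=0 .
\end{equation}

\emph{Step 5: growth of the error.} On $[0,q]$ the function $u$ solves $\mathcal Lu=h$ with zero boundary values, so $|u(1)|\le K(|h_0|+|h_1|)$. Then (\ref{source}) forces $|h_0|+|h_1|\ge c\kappa$. The transfer matrix of (\ref{rec}) has distinct eigenvalues $-z,-z'$, so the $j$th power of its inverse has norm at most $Kz^{-j}$. Consequently $|h_j|+|h_{j+1}|\ge c\kappa z^j$ for $0\le j<N$.

Let $1\le j\le N-3$. The coefficients in (\ref{rec}) are positive, so one of $h_j,h_{j+1},h_{j+2}$ is at most $-c_1\kappa z^j$, where $c_1>0$ does not depend on $N$. At that knot $h=-Qu$. Hence one of its neighbors $i\in W$ has $u(i)\ge c_1\kappa z^j$.

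Choose the least $j\ge1$ with $c_1\kappa z^j\ge2$, and put $N=j+3$. For small $\zeta$ along the subsequence, $x^\#=1-u<0$ on the class $V_i$. So the whole class is returned, although it lies in $C_2$. Its size is at least $c\rho^jn_1=cz^{-jp}n_1\ge c\epsilon^pn_1$.
\end{proof}

It remains to compare the upper and lower bounds.

\begin{theorem}\label{main}
Let $c_*=\min_{s>0}\cosh^2s/(s\sinh s)$.
\begin{itemize}
\item[(i)] As $g\to0$, we have $p^*(g)=2+2c_*\sqrt g+2c_*^2g+O(g^{3/2})$.
\item[(ii)] As $\lambda=1-g\to0$, we have $p^*(g)=5\log_2(2/\lambda)+O(\lambda^2\log(1/\lambda))$.
\item[(iii)] For all $g\in(0,1)$, the ratio of $p^*(g)-2$ to $\arcosh\frac1{1-g}$ lies between two positive absolute constants.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $s$ attain the minimum $c_*$. Then $2\tanh s=1/s+\coth s$, which is equivalent to
\[
\Big(1-\frac{\coth s}{s}\Big)\sinh^2s=1 .
\]
As $\tau\to0$ we have $\alpha=(\coth s)/s+O(\tau^2)$. Therefore $S=1+O(\tau^2)$, the pair $(\tau,s)$ is admissible, and $B=O(\tau)$. Since $\nu\tanh s=\tau/c_*+O(\tau^3)$, we get
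\[
g_+=\frac{\tau^2}{c_*^2}+O(\tau^4),\qquad g_-=\frac{\tau^2}{c_*^2}+O(\tau^4).
\]
If $g>g_+$, then $p^*(g)\ge2/(1-\tau)$ by Theorem \ref{small} and Lemma \ref{reduce}. If $g<g_-$, then $p^*(g)\le2/(1-\tau)$ by Lemma \ref{paths}(i) and Theorem \ref{lower}. Taking $\tau=c_*\sqrt g\mp Kg^{3/2}$ with $K$ large proves (i).

(ii) Let $\cosh\theta=1/\lambda$, so that $\theta=\log(2/\lambda)+O(\lambda^2)$. The hypothesis of Theorem \ref{large} is an open condition on $g$, so Lemma \ref{reduce} gives
\begin{equation}\label{explicit}
p^*(g)\ge\frac{2\theta}{\theta-\arcosh(\beta^{-1}\cosh\theta)}=\frac{10\,\theta}{\log4+O(\lambda^2)} .
\end{equation}
Apply Lemma \ref{paths}(ii) and Theorem \ref{lower} with a parameter decreasing to $\theta$. This gives $p^*(g)\le10\theta/(\log4+O(\lambda^2))$, and (ii) follows.

(iii) The function $\arcosh\frac1{1-g}$ is asymptotic to $\sqrt{2g}$ at $0$ and to $\log\frac2{1-g}$ at $1$. So the claim holds near both ends by (i) and (ii), and in between by monotonicity of $p^*$.
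\end{proof}

\subsection{From Polynomial to Exponential Error}
The least squares problem has one equation for every vertex of the graph. Keeping only the equations indexed by $U$ gives harmonic interpolation \cite{ZGL}, with label $1$ on $T$ and label $0$ outside $\Omega$. For comparison, we record what a standard moment argument gives for this square system.

\begin{theorem}\label{square}
Under Assumption \ref{model}, replace Step 3 by solving $(L_Ux)_i=y_i$ for $i\in U$. If $\epsilon<\eta g'R_0/2$, then
\[
|C_1^\#\triangle C_1|/n_1\le2^{1-\eta g'R_0/\epsilon}.
\]
\end{theorem}
\begin{proof}
The system is nonsingular by (\ref{D}), and now $Le=-r$ on $U$. By (\ref{SV}), (\ref{D}) and $1-\tau^2\ge2/p$,
\[
\frac{2\eta g'}p\|e\|_p^p\le\langle Le,[e]\rangle\le\|r\|_p\|e\|_p^{p-1}.
\]
By (\ref{markov}), the error rate is at most $2(p\epsilon/(2\eta g'R_0))^p$. Take $p=\eta g'R_0/\epsilon$.
\end{proof}

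On the graphs of Theorem \ref{lower}, with the same $\Omega$ and $T$, the additional rows of the least squares problem thus raise the error from at most $\E^{-c/\epsilon}$ to at least $c\epsilon^p$.

\section{Numerical Values}\label{values}
The bounds are already close at moderate gaps. Table \ref{tab} evaluates $g_-$ from Lemma \ref{paths} and $g_+$ from Theorem \ref{small}, rounded outward. At $g=0.9$, formula (\ref{explicit}) and the path of period $5$, for which $z\approx3.975$, give $21.4<p^*(0.9)<21.7$.

\begin{table}[h]
\centering
\caption{The Gap Needed for a Given Error Exponent.}\label{tab}
\begin{tabular}{cc|cc}
\hline
$p$ & $s$ & $p^*(g)\le p$ when & $p^*(g)\ge p$ when\\
\hline
$2.5$ & $1.485$ & $g\le0.0136$ & $g\ge0.0151$\\
$3$ & $1.53$ & $g\le0.039$ & $g\ge0.053$\\
\hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}
\small
\bibitem{ZLM} Z. Allen-Zhu, S. Lattanzi and V. Mirrokni, Local graph clustering beyond Cheeger's inequality, arXiv:1304.8132.
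\bibitem{AR} N. Alon and Y. Roichman, Random Cayley graphs and expanders, Random Structures Algorithms 5 (1994).
\bibitem{BY} R. E. Bank and H. Yserentant, On the $H^1$-stability of the $L_2$-projection onto finite element spaces, Numer. Math. 126 (2014).
\bibitem{dB} C. de Boor, On cubic spline functions that vanish at all knots, Adv. Math. 20 (1976).
\bibitem{Bur} D. L. Burkholder, Boundary value problems and sharp inequalities for martingale transforms, Ann. Probab. 12 (1984).
\bibitem{CT} M. Crouzeix and V. Thom\'ee, The stability in $L_p$ and $W^1_p$ of the $L_2$-projection onto finite element function spaces, Math. Comp. 48 (1987).
\bibitem{DST} L. Diening, J. Storn and T. Tscherpel, On the Sobolev and $L^p$-stability of the $L^2$-projection, arXiv:2008.01801.
\bibitem{GMM} S. Gou\"ezel, F. Math\'eus and F. Maucourant, Sharp lower bounds for the asymptotic entropy of symmetric random walks, arXiv:1209.3378.
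\bibitem{GM} F. Gregorio and D. Mugnolo, Bi-Laplacians on graphs and networks, arXiv:1712.07370.
\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963).
\bibitem{LM} M.-J. Lai and D. Mckenzie, Compressive sensing for cut improvement and local clustering, SIAM J. Math. Data Sci. 2 (2020); arXiv:1808.05780.
\bibitem{LS} M.-J. Lai and Z. Shen, A compressed sensing based least squares approach to semi-supervised local cluster extraction, arXiv:2202.02904.
\bibitem{Mey} N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa 17 (1963).
\bibitem{Pes} I. Pesenson, Variational splines and Paley--Wiener spaces on combinatorial graphs, arXiv:1111.5897.
\bibitem{RS} G.-C. Rota and G. Strang, A note on the joint spectral radius, Indag. Math. 22 (1960).
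\bibitem{SK} Z. Shen and S. H. Kang, Advancing local clustering on graphs via compressive sensing: semi-supervised and unsupervised methods, arXiv:2504.19419.
\bibitem{SLL} Z. Shen, M.-J. Lai and S. Li, Graph-based semi-supervised local clustering with few labeled nodes, IJCAI 2023; arXiv:2211.11114.
\bibitem{Shn} I. Ya. Shneiberg, Spectral properties of linear operators in interpolation families of Banach spaces, Mat. Issled. 9 (1974).
\bibitem{WNW} J. P. Ward, F. J. Narcowich and J. D. Ward, Interpolating splines on graphs for data science applications, arXiv:1806.10695.
\bibitem{ZGL} X. Zhu, Z. Ghahramani and J. Lafferty, Semi-supervised learning using Gaussian fields and harmonic functions, ICML 2003.
\end{thebibliography}
\end{document}
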